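\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\N}{\mathbf{N}}

\title{\bf Projection Pursuit for non-Gaussian Independent Components with Arbitrary Tails and Growing Noise Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the non-Gaussian independent component model the observations are linear mixtures of $d$ independent signals and $p-d$ Gaussian noise components. Virta, Nordhausen and Oja (2016) estimate the signals by maximizing a weighted sum of squared skewness and squared excess kurtosis, and prove asymptotic normality when $p$ is fixed and eighth moments exist. We show that, if kurtosis has positive weight, their two estimates admit a linear expansion without any moment assumption and with $p$ of order up to $\sqrt n$. For a signal with finite variance and at least four values, the studentized elements that separate it from the noise are asymptotically standard normal. The original asymptotic variances hold for signals with six moments, whatever the tails of the others, and six moments are in general necessary. The largest admissible dimension is found exactly when all signals have fourth moments, and within a factor $\sqrt3$ when only some do. For fixed $p$ we also justify the sequential test proposed for $d$.
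\end{abstract}

\section{INTRODUCTION}

\subsection{Non-Gaussian independent component model}

In the \textit{non-Gaussian independent component model} the observed $p$-vectors are generated as
\begin{equation}\label{eq:model}
\mathbf{x}_i=\boldsymbol\mu+\boldsymbol\Omega\begin{pmatrix}\mathbf{s}_i\\ \mathbf{n}_i\end{pmatrix},\qquad i=1,\ldots,n,
\end{equation}
where $\boldsymbol\Omega$ is non-singular, $\mathbf s_i$ holds $d$ independent non-Gaussian signals and $\mathbf n_i$ is Gaussian noise, see Virta, Nordhausen and Oja (2016), henceforth VNO, and Risk et al.\ (2019). The case $d=p$ is that of \textit{independent component analysis} (ICA).

VNO estimate the signals by \textit{projection pursuit} with the index $\alpha\gamma^2+(1-\alpha)\kappa^2$, where $\gamma$ is skewness and $\kappa$ is excess kurtosis. The index is maximized either for one direction at a time or for all $d$ directions together. Their main results, Theorems 4.2 and 5.2, state that the two unmixing matrix estimates are asymptotically normal, with explicit variances, if the index of every signal is positive, the eighth moments exist and $p$ is fixed. The last two conditions are the subject of this paper.

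\subsection{Moments and dimension in ICA}

For fixed $p$, limiting distributions of related estimates are given in Miettinen et al.\ (2015), Wei (2015), Miettinen et al.\ (2017) and, for normal mixtures, Radoji\v ci\'c et al.\ (2021). These results need moments of high order when the index is built from cumulants. Weaker conditions have been reached by changing the estimate, for example by using bounded nonlinearities, characteristic functions (Chen and Bickel, 2005), estimated scores (Chen and Bickel, 2006) or damping of the data (Anderson et al., 2015).

When $p$ grows, Gaussian data have projections that look non-Gaussian (Bickel et al., 2018). For fourth moments this begins when $n$ is of order $p^2$ (Barak et al., 2012). The work closest to ours is Auddy and Yuan (2023). For ICA with $8+\varepsilon$ moments they show that maximizing the sample kurtosis is consistent if $n\gg p^2$ and inconsistent if $n\ll p^2$, and they prove normal approximations for a modified FastICA estimate. Unlike us, they let the number of signals grow. Ricci et al.\ (2025) study the first step of FastICA with one signal, and Grozavescu and Girolami (2026) give sufficient sample sizes for minimum kurtosis in normal mixtures. To our knowledge, neither the exact critical dimension of the VNO estimates nor their distribution under heavy tails has been found before.

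\subsection{The joint treatment of tails and dimension}

We leave the estimates unchanged and remove both restrictions at once. For $\alpha<1$ the results are as follows.
\begin{enumerate}
\item If fourth moments exist, the estimates are consistent when $(1-\alpha)\lim p^4/n^2$ is below the smallest index of a signal, and inconsistent when it is above. For arbitrary signals the same holds with a factor $9$ in the sufficient condition.
\item Under this sufficient condition the estimates have a linear expansion. No moment of any order is assumed.
\item Finite variance suffices for a studentized normal limit of the elements that separate a signal from the noise, if the signal takes at least four values. Sixth moments give the limit of VNO, with a bias on the diagonal when $p$ is of order $\sqrt n$. Among signals with finite variance and non-zero excess kurtosis, sixth moments are also necessary for root-$n$ separation from the noise.
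\end{enumerate}
For $\alpha=1$ we obtain analogous results under third moments, the critical dimension being of order $n^{2/3}$.

The proofs borrow two devices. Splitting a random projection into its largest entries and a remainder is standard in random matrix theory, see e.g.\ Adamczak et al.\ (2010). Comparing an estimate with one computed without a given variable follows El Karoui et al.\ (2013). The main difficulty here is that the sample kurtoses of the signals may diverge at unrelated rates, so that a small error in one row could swamp another row.

\subsection{The structure of the paper}

Section \ref{sec:nota} fixes the notation, and Section \ref{sec:model} gives the assumptions and the estimates. Section \ref{sec:rec} locates the critical dimension and Section \ref{sec:lim} contains the limit theorems. An unknown $d$ is considered in Section \ref{sec:d}, and Section \ref{sec:disc} lists what remains open. All proofs are in the Appendix.

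\section{NOTATION}\label{sec:nota}

\subsection{Univariate moments}

Fix $\alpha\in[0,1]$. Let $r:=4$ if $\alpha<1$ and $r:=3$ if $\alpha=1$; in the latter case all terms with the factor $1-\alpha$ are omitted. A signal $s_k$ is called \textit{heavy} if $E|s_k|^r=\infty$ and \textit{light} otherwise. It is \textit{regular} if $E|s_k|^{2r-2}<\infty$. Signals with finite variance are taken to be standardized. For a light signal we put $\gamma_k:=Es_k^3$, $\kappa_k:=Es_k^4-3$ and
\begin{gather}
g_k:=\alpha\gamma_k^2+(1-\alpha)\kappa_k^2,\qquad \lambda_k:=3\alpha\gamma_k^2+4(1-\alpha)\kappa_k^2,\label{eq:g}\\
\psi_k(x):=\lambda_k^{-1}\left\{3\alpha\gamma_k(x^2-1-\gamma_kx)+4(1-\alpha)\kappa_k\left(x^3-\gamma_k-(\kappa_k+3)x\right)\right\}.\label{eq:psi}
\end{gather}
For a heavy signal $g_k:=\infty$, and $g_{\min}:=\min_{1\le k\le d}g_k$. For regular signals the asymptotic variances of VNO can be written as
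\[
A_k:=E\psi_k(s_k)^2,\qquad B_{kl}:=\frac{\lambda_k^2A_k+\lambda_l^2(A_l+1)}{(\lambda_k+\lambda_l)^2},\qquad D_k:=\frac{\kappa_k+2}{4}.
\]

\subsection{Vector- and matrix-valued quantities}

A univariate sample is treated as a vector in $\mathbb R^n$, and products and functions of such vectors are taken entrywise. We write
\[
\ip f:=\frac1n\sum_{i=1}^nf_i,\qquad \ip{f,f'}:=\ip{ff'},\qquad \|f\|_a:=\ip{|f|^a}^{1/a},
\]
and $\|f\|_\infty:=\max_i|f_i|$. Unit length and orthogonality in $\mathbb R^n$ refer to this inner product. The Euclidean norm of a coefficient vector $v$ is $|v|$.

For a centred unit vector $y$ let $\gamma(y):=\ip{y^3}$ and $\kappa(y):=\ip{y^4}-3$. Substituting these in \eqref{eq:g} defines the index $G(y)$ and $\lambda(y)$. Substituting them in \eqref{eq:psi}, with $x=y$, defines the vector $\Psi(y)$, which is centred and orthogonal to $y$.

The sample of the $k$th signal, centred and divided by its sample standard deviation $\hat\sigma_k$, is the unit vector $t_k$. We set $\Psi_k:=\Psi(t_k)$. The $q:=p-d$ centred noise samples $N_{d+1},\ldots,N_p$ are the columns of the matrix $\N$.

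\section{SIGNAL SEPARATION MODEL}\label{sec:model}

\subsection{The model and its assumptions}

The observations in \eqref{eq:model} are independent and identically distributed. The number $d\ge1$ and the laws of the signals are fixed, while $p$, $\boldsymbol\mu$ and $\boldsymbol\Omega$ may depend on $n$. The following assumptions are in force throughout.

\begin{assumption}
The $p$ latent components are independent, the noise components are standard normal, and the signals are non-degenerate with $g_{\min}>0$. If $\alpha=1$, all signals are light.
\end{assumption}

\begin{assumption}
$p^{r/2}/n\to c\in[0,\infty)$.
\end{assumption}

Thus for $\alpha<1$ the signals need not even have means. The dimension enters through
\[
g_0:=\lim_{n\to\infty}\frac{\alpha p^3+(1-\alpha)p^4}{n^2},
\]
which equals $(1-\alpha)c^2$ if $\alpha<1$ and $c^2$ if $\alpha=1$.

\subsection{The two signal separation estimates}

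Let $\cL\subset\mathbb R^n$ be the column space of the centred data matrix $\mathbf X$. It is spanned by $t_1,\ldots,t_d$ and the columns of $\N$. Applied to the sample, Definitions 4.1 and 5.1 of VNO read as follows.

\begin{definition}
The deflation-based estimate takes $\hat y_k$, for $k=1,\ldots,d$ in turn, to maximize $G$ over the unit vectors of $\cL$ orthogonal to $\hat y_1,\ldots,\hat y_{k-1}$. The symmetric estimate maximizes $\sum_{k=1}^dG(\hat y_k)$ over orthonormal systems in $\cL$. In both cases $\hat{\mathbf W}\in\mathbb R^{d\times p}$ is given by $\mathbf X\hat{\mathbf W}^T=(\hat y_1,\ldots,\hat y_d)$.
\end{definition}

To retain affine equivariance, ties are broken by a measurable rule depending only on $\cL$. Order and signs are not identifiable, so we then relabel the $\hat y_k$ and change their signs to minimize $\sum_k\|\hat y_k-t_k\|_2$. The elements of $\hat{\mathbf W}\boldsymbol\Omega$ are denoted by $\hat w_{kl}$, and $\tilde w_{kl}:=\hat\sigma_l\hat w_{kl}$ for $l\le d$. Hence
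\[
\hat y_k=\sum_{l\le d}\tilde w_{kl}t_l+\sum_{l>d}\hat w_{kl}N_l .
\]
The two estimates are handled together by means of weights $\theta_{kl}$, $k\ne l$. For the deflation-based estimate $\theta_{kl}$ is $1$ if $\hat y_k$ was extracted before $\hat y_l$ and $0$ otherwise. For the symmetric one $\theta_{kl}:=\lambda(\hat y_k)/\{\lambda(\hat y_k)+\lambda(\hat y_l)\}$. In both cases $\theta_{kl}+\theta_{lk}=1$.

\section{RECOVERING THE SIGNALS}\label{sec:rec}

Projecting the noise on the direction of a single observation produces one entry of size about $\sqrt p$, and with it the index value $g_0$. Our first theorem shows that this is the value the signals must exceed. Let $K:=1$ if all signals are light and $K:=9$ otherwise.

\begin{theorem}\label{theo:thr}
The following hold for both estimates.
\begin{enumerate}
\item[(i)] If $Kg_0<g_{\min}$, then $\max_k\|\hat y_k-t_k\|_2\to_P0$.
\item[(ii)] If $g_0>g_{\min}$, then this convergence fails along every subsequence.
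\end{enumerate}
\end{theorem}

For light signals the threshold is exact; with $\alpha=0$ it is $p^2/n=\min_k|\kappa_k|$. For the uniform, exponential and Laplace signals simulated by VNO it is $p^2/n=1.2$ for every $\alpha<1$. If light and heavy signals are both present, the two bounds on $p$ differ by the factor $9^{1/4}=\sqrt3$. If all signals are heavy, every finite $c$ is allowed.

\section{LIMITING DISTRIBUTION OF THE SIGNAL SEPARATION ESTIMATE}\label{sec:lim}

\subsection{Linear expansion}

Without moments $A_k$ may not exist, but its sample versions do. Put
\[
\tilde A_k:=\|\Psi_k\|_2^2,\qquad \hat A_k:=\|\Psi(\hat y_k)\|_2^2,\qquad \epsilon_k:=\{(1+\tilde A_k)/n\}^{1/2},\qquad R_k:=\epsilon_k+p\epsilon_k^2 .
\]
Of these, $\hat A_k$ is computable from the data. Our main result is the following.

\begin{theorem}\label{theo:main}
Let $Kg_0<g_{\min}$. For both estimates and every $k\le d$ we have $\epsilon_k=o_P(n^{-1/r})$, $(1+\hat A_k)/(1+\tilde A_k)\to_P1$ and
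\begin{align}
\hat w_{kl}&=\ip{\Psi_k,N_l}+o_P(\epsilon_k),&&l>d,\label{eq:noise}\\
\tilde w_{kl}&=\theta_{kl}\ip{\Psi_k,t_l}-\theta_{lk}\ip{\Psi_l+t_l,t_k}+o_P(R_k+R_l),&&l\le d,\ l\ne k,\label{eq:signal}\\
\tilde w_{kk}&=1-\frac{(p-d)\tilde A_k}{2n}+o_P(R_k).\label{eq:diag}
\end{align}
The squares of the remainders in \eqref{eq:noise} sum over $l>d$ to $o_P(p\epsilon_k^2)$.
\end{theorem}

Each remainder is controlled by the signals of its own row and column only. Given the signals, the leading term of \eqref{eq:noise} is exactly $N(0,\tilde A_k/n)$. Note also that $R_k=O_P(\epsilon_k)$ for every signal if $p=O(n^{1/r})$, and for every regular signal if $p=O(\sqrt n)$.

\subsection{Asymptotic normality}

The next theorem concerns any fixed finite set of elements. It puts no further conditions on the signals that do not index these elements.

\begin{theorem}\label{theo:clt}
Let $Kg_0<g_{\min}$. The following hold for both estimates.
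\begin{enumerate}
\item[(i)] Let $l>d$ and let $k$ range over signals with $1/\tilde A_k=O_P(1)$. Then the variables $(n/\hat A_k)^{1/2}\hat w_{kl}$ converge in distribution to independent standard normal variables. The condition holds whenever $s_k$ has finite variance and at least four support points.
\item[(ii)] Let $p/\sqrt n\to c_1<\infty$, which is automatic if $\alpha<1$. For the deflation-based estimate assume that the regular signals have distinct $g_k$. Let $k$ range over regular signals, and $l$ over regular signals and noise components. Then the variables $\sqrt n(\hat w_{kl}-1_{\{k=l\}})$ are jointly asymptotically normal. The mean is $-c_1A_k/2$ for $l=k$ and zero otherwise, and the variances are
\[
ASV(\hat w_{kl})=\begin{cases}
D_k,&l=k,\\
A_k,&l>d,\\
B_{kl},&l\le d,\ l\neq k\quad\text{(symmetric)},\\
A_k,&l\le d,\ g_l<g_k\quad\text{(deflation-based)},\\
A_l+1,&l\le d,\ g_l>g_k\quad\text{(deflation-based)}.
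\end{cases}
\]
\item[(iii)] Let $s_k$ have finite variance without being regular, and if $\alpha<1$ let $Es_k^4\ne3$. Then $\sqrt n|\hat w_{kl}|\to_P\infty$ for $l>d$.
\end{enumerate}
\end{theorem}

For fixed $p$ we have $g_0=c_1=0$, and part (ii) gives Theorems 4.2 and 5.2 of VNO with six moments in place of eight (four in place of six if $\alpha=1$). Part (iii) shows that these orders cannot be lowered. By part (i), the usual studentized inference on the signal subspace nevertheless remains valid down to two moments.

\begin{remark}
If some $g_k$ are equal, the order of extraction is random. Theorem \ref{theo:main} allows this. Lemma \ref{lem:cons} also provides solutions of the estimating equations for any prescribed order of the tied light signals, and the proof of part (ii) applies to them unchanged.
\end{remark}

\begin{remark}
Let $\alpha<1$, $Es_k^4\ne3$ and $P(|s_k|>x)\sim Cx^{-a}$. Then $\sum_i|s_{ik}|^j$ is of order $n^{j/a}$ for $j>a$. Hence $\epsilon_k$ is of order $n^{3/a-1}$ for $4<a<6$ and $n^{-1/a}$ for $2<a<4$. The exponent in the universal bound $\epsilon_k=o_P(n^{-1/4})$ is therefore the best possible.
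\end{remark}

\section{INFERENCE ON THE NUMBER OF SIGNALS}\label{sec:d}

Algorithm 3 of VNO estimates $d$ by sequential testing, and its justification is left open there. For other tests see Nordhausen et al.\ (2017) and Jin et al.\ (2017). Continue the deflation for all $p$ steps and let $\hat G_k$ be the maximum found at step $k$. For $\beta\in(0,1)$ let $Q_{n,m}$ be the $1-\beta$ quantile of $\hat G_1$ for $n$ observations from $N_m(\mathbf 0,\mathbf I_m)$; the algorithm approximates it by simulation. Let $\hat d$ be the first $k\ge0$ with $\hat G_{k+1}\le Q_{n,p-k}$, or $p$ if there is none.

\begin{theorem}\label{theo:d}
Let $p$ be fixed. Then $P(\hat d<d)\to0$ and, if $d<p$, $P(\hat d>d)\to\beta$.
\end{theorem}

\section{DISCUSSION}\label{sec:disc}

We have shown that cumulant-based projection pursuit has a distribution theory for signals with arbitrary tails. The underlying reason is that the standardized sample cumulants limit their own influence: the first-order error of each element is $o_P(n^{-1/4})$ for every law, so that products of two such errors are negligible at the root-$n$ scale.

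Several questions remain. We have not determined the best constant $K$ when light and heavy signals are both present, nor treated the boundary $g_0=g_{\min}$. The remainder bound in \eqref{eq:signal} may exceed the leading term outside the two ranges noted after Theorem \ref{theo:main}. The number of signals is fixed throughout, and Theorem \ref{theo:d} also has $p$ fixed. Finally, the results concern the global maximizers that define the estimates, and do not say whether a fixed-point algorithm finds them.

\appendix
\section{APPENDIX}

\subsection{Some notation}

For $k,l\le d$ put
\[
b_k:=\|t_k\|_r,\qquad b_{kl}:=1+b_l/b_k,\qquad \tilde g_k:=G(t_k),\qquad \|f\|_{(k)}:=\|f\|_2+\|f\|_r/b_k .
\]
Then $1\le b_k\le n^{1/4}$ and $\|t_l\|_{(k)}=b_{kl}$. A sequence of unit vectors $y\in\cL$ is \textit{near} $t_k$ if $\|y-t_k\|_{(k)}\to0$. A family of vectors is \textit{flat} if $\sup_f\ip{|f|^r1_{\{|f|>x\}}}$ tends to zero as $n\to\infty$ and then $x\to\infty$. The orthogonal projection on $\cL$ is $\Pi$.

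\begin{lemma}\label{lem:sig}
Almost surely the following hold. If $s_k$ is light, the moments of $t_k$ up to order $r$ converge to those of $s_k$, $t_k$ is flat and $\|t_k\|_\infty=o(n^{1/r})$. If $s_k$ is heavy, $b_k\to\infty$. In both cases $\tilde g_k\asymp\lambda(t_k)\asymp b_k^8$.
\end{lemma}

\begin{proof}
For signals with finite variance use the strong law of large numbers and the Borel--Cantelli lemma. If the variance is infinite, $\hat\sigma_k\to\infty$, so the empirical law of the differences $t_{ki}-t_{kj}$ tends to the point mass at zero. Its second moment equals $2$, so its fourth moment, and hence $b_k$, cannot be bounded along a subsequence. The last claim follows from $g_{\min}>0$ and $|\gamma(t_k)|\le b_k^3$.
\end{proof}

Until the end of the proof of Theorem \ref{theo:main} we condition on the order statistics of each signal, taken to satisfy Lemma \ref{lem:sig}. Then $b_k$, $\tilde g_k$ and $\epsilon_k$ are constants, and the $t_k$ are independent uniform permutations of fixed vectors, independent of $\N$. The symbols $o$, $O$ and $\to$ refer to conditional probability; unconditional convergence follows by dominated convergence. It suffices to argue along subsequences, so we assume that all ratios $\tilde g_l/\tilde g_k$ converge in $[0,\infty]$. An order of the signals is \textit{admissible} if $\lim\tilde g_l/\tilde g_k\le1$ whenever $k$ precedes $l$.

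Three standard bounds are used repeatedly. If $u$ is an entrywise function of $t_k$ and $f$ is independent of $t_k$, then
\begin{equation}\label{eq:perm}
\ip{u,f}=\ip u\ip f+O(n^{-1/2})\|u\|_2\|f\|_2,\qquad \|uf\|_a=O(1)\|u\|_a\|f\|_a .
\end{equation}
Indeed, given $f$, the variance of $\ip{u,f}$ is at most $\|u\|_2^2\|f\|_2^2/(n-1)$, and $E\|uf\|_a^a=\|u\|_a^a\|f\|_a^a$. If $f$ depends only on the signals, then
\begin{gather}
|\N^Tf/n|=O(\sqrt{p/n})\|f\|_2,\label{eq:lin}\\
\left\|\N^T\mathrm{diag}(f)\N/n-\ip f\mathbf I_q\right\|_{\rm op}=O\left(\sqrt{p/n}\,\|f\|_2+p\|f\|_\infty/n\right).\label{eq:quad}
\end{gather}
The bound \eqref{eq:lin} is a second moment computation. Applied to an orthonormal basis, it holds uniformly over any space of bounded dimension determined by the signals. For uncentred noise, \eqref{eq:quad} is Bernstein's inequality for weighted sums of $\chi^2_1$ variables with a union bound over a $1/4$-net of at most $9^q$ unit vectors (Vershynin, 2012). Centring adds $O(p\|f\|_2/n)$. By these bounds the Gram matrix of $t_1,\ldots,t_d,N_{d+1},\ldots,N_p$ is $\mathbf I_p+o(1)$ in operator norm.

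\subsection{Proofs of Section \ref{sec:rec}}

We first describe the cumulants on the whole unit sphere of $\cL$. Write its elements as $y=\sum_la_lt_l+\N v$, so that $|a|^2+|v|^2=1+o(1)$, and put $M(y):=1+\max_l|a_l|b_l$. For heavy $l$ let $\tau_l:=t_l/b_l$. By \eqref{eq:perm}, distinct heavy signals satisfy
\begin{equation}\label{eq:disj}
\|\tau_l\|_4=1,\qquad\|\tau_l\|_2\to0,\qquad\|\tau_l\tau_j\|_2\to0 .
\end{equation}

\begin{lemma}\label{lem:cum}
We have $\|\N v\|_r=O(|v|)$ uniformly in $v$. There are vectors $\chi(v)$ such that, with $f:=\chi(v)+\sum_{l\ \rm heavy}a_lt_l$ and uniformly over unit $y\in\cL$,
\begin{gather}
\|\chi(v)\|_r^r\le c|v|^r+o(1),\qquad\|y-f\|_\infty=o(n^{1/r}),\label{eq:spike}\\
\gamma(y)=\sum_{l\ \rm light}a_l^3\gamma_l+\ip{f^3}+o(M(y)^3).\label{eq:gam}
\end{gather}
If $r=4$, then also $\ip{f^3}=o(M(y)^3)$ and
\begin{gather}
\kappa(y)=\sum_{l\ \rm light}a_l^4\kappa_l+\ip{f^4}+o(M(y)^4),\label{eq:kap}\\
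\ip{\tau_l^3,y}=a_lb_l+\ip{\tau_l^3,\chi(v)}+o(M(y))\quad\text{for heavy }l.\label{eq:tau}
\end{gather}
\end{lemma}

\begin{proof}
Let $\N_0$ be the uncentred noise matrix. Then $\N v-\N_0v$ is a constant vector of size $o(|v|)$. The norm of a $j\times q$ standard Gaussian matrix exceeds $\sqrt q+\sqrt j+x$ with probability at most $2e^{-x^2/2}$ (Vershynin, 2012, Corollary 5.35). Take $x^2=4j\log(en/j)$ and sum over all sets of $j$ rows and over $j$. With probability tending to one, for all $j$ and $v$, any $j$ entries of $\N_0v$ have Euclidean norm at most
\[
|v|\left\{\sqrt p+3\sqrt{j\log(en/j)}\right\}.
\]
Let $\chi(v)$ keep the $\lceil\log n\rceil$ entries of $\N_0v$ of largest modulus and be zero elsewhere. This gives the first claim in \eqref{eq:spike} and $\|\chi(v)\|_2\to0$. The $j$th largest modulus is at most $|v|\{\sqrt{p/j}+3\sqrt{\log(en/j)}\}$, and $n^{-1}\sum_{j>\log n}(p/j)^{r/2}\to0$. Hence the vectors $\N v-\chi(v)$, $|v|\le2$, form a flat family, and so do the vectors $y^\circ:=y-f$. This proves the bound on $\|\N v\|_r$ and the rest of \eqref{eq:spike}.

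By the Vapnik--Chervonenkis inequality, the empirical and true probabilities of some half-space of $\mathbb R^p$ differ by more than $x$ with probability at most $8(n+1)^{p+1}e^{-nx^2/32}$ (Devroye et al., 1996, Chapters 12--13). This is summable in $n$, so the conditional probability also tends to zero almost surely. Thus the empirical law of $y^\circ$ is uniformly close, in the L\'evy metric, to the law of $\sum_{\rm light}a_ls_l+|v|Z$, with $Z$ an independent standard normal variable. By flatness the moments up to order $r$ are uniformly close too. The latter law has cumulants $\sum_{\rm light}a_l^3\gamma_l$ and $\sum_{\rm light}a_l^4\kappa_l$, and its variance is $1-\sum_{\rm heavy}a_l^2+o(1)=1+o(M(y)^2)$.

Finally, suppose that $\|f_1\|_r=O(1)$ and $\|f_1\|_2\to0$. Then $\ip{|f_1|^i}\to0$ for $0<i<r$. Truncating $y^\circ$ and using H\"older's inequality gives $\ip{|f_1|^i|y^\circ|^j}\to0$ for $i,j\ge1$, $i+j\le r$. The choice $f_1=f/M(y)$ proves the claims on $\gamma(y)$, $\ip{f^3}$ and $\kappa(y)$. The choice $f_1=\tau_l$, together with \eqref{eq:disj}, proves \eqref{eq:tau}.
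\end{proof}

By \eqref{eq:tau}, $M(y)=O(\|y\|_r)$. Hence, uniformly over $y=\sum_la_lt_l+\N v\in\cL$,
\begin{equation}\label{eq:equiv}
\|y\|_{(k)}\asymp\sum_l|a_l|b_{kl}+|v| .
\end{equation}

Next we record the estimating equations, obtained as in VNO from Lagrange multipliers. Let $T(y):=3\alpha\gamma(y)y^2+4(1-\alpha)\kappa(y)y^3$, half the gradient of $G$. For the deflation-based estimate, $\Pi T(\hat y_k)$ is spanned by $\hat y_k$ and the vectors extracted earlier. For the symmetric one it is spanned by $\hat y_1,\ldots,\hat y_d$, and $\ip{T(\hat y_k),\hat y_l}=\ip{T(\hat y_l),\hat y_k}$. Since $T(y)-\lambda(y)\Psi(y)$ is spanned by $1$ and $y$, both cases give, when all $\lambda(\hat y_k)>0$,
\begin{equation}\label{eq:ee}
\Pi\Psi(\hat y_k)=\sum_{l\ne k}m_{kl}\hat y_l,\qquad\theta_{kl}m_{kl}=\theta_{lk}m_{lk},\qquad m_{kl}:=\ip{\Psi(\hat y_k),\hat y_l}.
\end{equation}
Let $\cL_d$ be the orthogonal complement of $\hat y_1,\ldots,\hat y_d$ in $\cL$.

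\begin{lemma}\label{lem:cons}
Let $Kg_0<g_{\min}$. Then each $\hat y_k$ is near $t_k$, and $\|f\|_r=O(\|f\|_2)$ uniformly on $\cL_d$. With probability tending to one the order of deflation is admissible. Conversely, for each admissible order there is an orthonormal system with the first two properties that, with probability tending to one, solves the deflation equations in that order.
\end{lemma}

\begin{proof}
We match estimated vectors with signals one at a time, arguing separately on each of the finitely many possible matchings. Suppose that $m$ of the vectors (for deflation, the first $m$) are near $m$ distinct signals, up to sign. Let $\cL_m$ be their orthogonal complement in $\cL$ and $J$ the set of unmatched signals. Put $b_*:=\max_Jb_l$ and $\tilde g_*:=\max_J\tilde g_l\asymp b_*^8$, with $b_*:=1$ if $m=d$. Below, $y$ is a unit vector of $\cL_m$, $M$ is the supremum of $M(y)$ over these, and all bounds are uniform in $y$.

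\textit{Step 1: the matched signals.} For matched $l$ we have $a_l=o(1)$. Let $l$ be matched and heavy. For deflation $\ip{T(\hat y_l),y}=0$. For the symmetric estimate
\[
\ip{T(\hat y_l),y}=\sum_{k\ \rm unmatched}\ip{y,\hat y_k}\ip{T(\hat y_k),\hat y_l}=O(M^7b_l),
\]
because $\|\hat y_k\|_4=O(M)$. Moreover $\|T(\hat y_l)/b_l^7-4(1-\alpha)\tau_l^3\|_{4/3}\to0$. By \eqref{eq:tau}, the quantity $a_lb_l+\ip{\tau_l^3,\chi(v)}$ is therefore $o(M)+O(M^7/b_l^6)$. It is also $o(b_l)$. As $b_l^{6/7}(M^7/b_l^6)^{1/7}=M$, the two bounds together give
\begin{equation}\label{eq:matched}
a_lb_l=-\ip{\tau_l^3,\chi(v)}+o(M).
\end{equation}
It follows that $M\le O(b_*)+o(M)$, so $M=O(b_*)$. For $m=d$ this is the claim on $\cL_d$. It also follows that, for $l\in J$,
\begin{equation}\label{eq:upgrade}
\|y-t_l\|_2\to0\quad\Longrightarrow\quad\|y-t_l\|_r=o(b_*)\ \text{ and }\ G(y)=\tilde g_l+o(\tilde g_*).
\end{equation}

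\textit{Step 2: an upper bound.} For $m<d$ we claim that
\begin{equation}\label{eq:upper}
G(y)\le\sum_{l\in J}a_l^4\tilde g_l+Kg_0|v|^4+o(\tilde g_*).
\end{equation}
By the Cauchy--Schwarz inequality it suffices to bound $G(y)^{1/2}$ by
\[
\sum_{l\in J}|a_l|^3\tilde g_l^{1/2}+|v|^3(Kg_0)^{1/2}+o(\tilde g_*^{1/2}).
\]
If $J$ contains a heavy signal, then $b_*\to\infty$ and $\gamma(y)=O(b_*^3)$, while \eqref{eq:disj}, \eqref{eq:kap} and \eqref{eq:matched} give $\kappa(y)=\sum_Ja_l^4b_l^4+o(b_*^4)$. This yields the bound.

Otherwise $M=O(1)$. By Lemma \ref{lem:cum} and the triangle inequality in $\mathbb R^2$, it is then enough to show $\|f\|_r^r\le\sqrt K\,c|v|^r+o(1)$. If no signal is heavy, this is \eqref{eq:spike}. If some are, \eqref{eq:matched} shows that $\|f-(\chi-\phi)\|_4\to0$, where $\chi=\chi(v)$ and $\phi:=\sum_{\rm heavy}\ip{\tau_l^3,\chi}\tau_l$. By \eqref{eq:disj}, $\ip{\phi^3,\chi-\phi}\to0$. Averaging the identity
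\[
3\chi^4-(\chi-\phi)^4-12\phi^3(\chi-\phi)=2(\chi^2+\chi\phi-2\phi^2)^2+3\phi^4
\]
gives $\|f\|_4^4\le3\|\chi\|_4^4+o(1)$, as required.

\textit{Step 3: the next match.} Choose $\vartheta<1$ with $Kg_0\le\vartheta\tilde g_l$ for all $l$ and large $n$. Project the $t_l$, $l\in J$, on $\cL_m$ and orthonormalize them. By \eqref{eq:upgrade} the resulting vectors have indices $\tilde g_l+o(\tilde g_*)$.

The next deflation vector therefore has index at least $\tilde g_*(1-o(1))$. By \eqref{eq:upper} it has $a_l^2\to1$ for some $l\in J$ with $\tilde g_l/\tilde g_*\to1$. By \eqref{eq:upgrade} it is near $\pm t_l$.

For the symmetric estimate the $|J|$ unmatched vectors maximize the sum of indices within $\cL_m$. Denote their coefficients by $a_{kl}$ and $v_k$, and let $x_l:=\sum_ka_{kl}^2$. Then $x_l\le1+o(1)$ and $\sum_k|v_k|^2=\sum_J(1-x_l)+o(1)$. So \eqref{eq:upper} gives
\[
\sum_{l\in J}\tilde g_l\le\sum_{l\in J}\tilde g_l\left\{x_l\max_ka_{kl}^2+\vartheta(1-x_l)\right\}+o(\tilde g_*).
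\]
Each brace is at most $1+o(1)$. For a signal with $\tilde g_l=\tilde g_*$ it must thus tend to one, whence $\max_ka_{kl}^2\to1$. By \eqref{eq:upgrade} one of the vectors is near $\pm t_l$. This completes the induction.

For a prescribed admissible order, maximize at each step under the extra constraint $\ip{y,t_l}\ge1/2$, where $l$ is the next signal. The maximum is still at least $\tilde g_*(1-o(1))$. Hence the maximizer is near $t_l$, the constraint is inactive, and the same induction applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:thr}]
Part (i) is contained in Lemma \ref{lem:cons}. For (ii), suppose that the convergence holds along a subsequence, and hence conditionally along a further one. As long as $J$ contains a heavy signal we have $Kg_0=o(\tilde g_*)$, so the above induction runs with $\vartheta=0$ until all heavy signals are matched. Step 1 then gives $M=O(1)$, and \eqref{eq:upgrade} gives $G(\hat y_k)\to g_k$ for every light $k$.

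The squares of the vectors in an orthonormal basis of $\cL_d$ sum to a vector with mean $q$. So some unit vector $y\in\cL_d$ has an entry of at least $\sqrt q$. For this vector $a\to0$, and by \eqref{eq:spike} one entry of $f$ contributes at least $c-o(1)$ to $\ip{f^r}$. If $r=4$, the other contributions are non-negative. If $r=3$, they total $o(1)$, since $\|f\|_3^3\le c+o(1)$. By Lemma \ref{lem:cum}, $G(y)\ge g_0-o(1)$. But $y$ may replace any $\hat y_k$ in either maximization, so $G(y)\le\min_kG(\hat y_k)$. Thus $g_0\le g_{\min}$, a contradiction.
\end{proof}

\subsection{Proofs of Section \ref{sec:lim}}

Assume from now on that $Kg_0<g_{\min}$, and put
\[
\rho_k:=\frac{\|t_k\|_\infty^{r-2}}{nb_k^r},\qquad e_k:=\sqrt p\,\epsilon_k,\qquad h_k:=n^{-1/4}+e_k .
\]
For a given $k$ let $H_2(x):=x^2/b_k^3$ and $H_3(x):=(x^3-3x)/b_k^4$. Rearranging \eqref{eq:psi} gives
\begin{equation}\label{eq:rep}
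\Psi(y)=-y+\sum_{i=2}^{r-1}C_i(y)\{H_i(y)-\ip{H_i(y)}\},
\end{equation}
where $C_2:=3\alpha b_k^3\gamma/\lambda$ and $C_3:=4(1-\alpha)b_k^4\kappa/\lambda$. Near $t_k$ we have $\lambda(y)\asymp b_k^8$. There the $C_i$ are bounded, and both they and $\log\lambda$ are uniformly Lipschitz functions of $\ip{H_2(y),y}=\gamma(y)/b_k^3$ and, if $r=4$, $\ip{H_3(y),y}=\kappa(y)/b_k^4$.

We use the inequalities $\|f\|_\infty\le n^{1/r}\|f\|_r$ and $\|f^{r-1}\|_2^2\le\|f\|_\infty^{r-2}\|f\|_r^r$. With Lemma \ref{lem:sig} they show that, for $y$ near $t_k$,
\begin{equation}\label{eq:size}
\rho_k^{1/2},\quad \frac{\|y^{r-1}\|_2}{\sqrt n\,b_k^r}\quad\text{and}\quad\frac{\|\Psi(y)\|_2}{\sqrt n}\quad\text{are both }O(n^{-1/r}/b_k)\text{ and }o(n^{-1/r}).
\end{equation}
They also give $n^{-1}\le\epsilon_k^2=O(\rho_k)$. Since $p=O(n^{2/r})$, we conclude that
\begin{equation}\label{eq:scales}
p\rho_k\to0,\quad h_k\to0,\quad b_ke_k=O(\sqrt p\,n^{-1/r}),\quad n^{-1/r}h_k=O(\epsilon_k),\quad h_k^2=O(R_k).
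\end{equation}
Finally $\|\Pi\Psi_k\|_2=O(e_k)$, by $\ip{\Psi_k,t_k}=0$, \eqref{eq:perm} and \eqref{eq:lin}.

Three lemmas precede the proof of Theorem \ref{theo:main}.

\begin{lemma}\label{lem:lin}
Let $y$ and $y'$ be near $t_k$ and $\delta:=y'-y$. Then $C_i(y')-C_i(y)$ and $\log\{\lambda(y')/\lambda(y)\}$ are $o(\|\delta\|_{(k)})$, and uniformly over $f\in\cL$
\[
\ip{\Psi(y')-\Psi(y),f}=-\ip{\delta,f}+o(\|\delta\|_{(k)}\|f\|_{(k)}).
\]
In particular $\ip{\Psi(y),f}=o(\|f\|_{(k)})$.
\end{lemma}

\begin{proof}
Let $H=H_i$ with $i\le r-1$, and let $u:=H'(t_k)$. Then
\begin{equation}\label{eq:u}
\begin{gathered}
\ip u=0,\qquad\|u\|_2=O(b_k^{-2}),\qquad\|u\|_\infty=O(n\rho_k),\\
\|ut_k\|_2^2+\|H(t_k)\|_2^2=O(n\rho_k).
\end{gathered}
\end{equation}
Let $k,l,j$ be distinct and $|v|=|v'|=1$. By \eqref{eq:perm}--\eqref{eq:quad} and $\|t_l^2\|_2\le n^{1/6}b_l^2$,
\begin{equation}\label{eq:pairs}
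\begin{gathered}
\ip{ut_k^2}=O(1),\qquad\ip{ut_kt_l}=O(\rho_k^{1/2}),\qquad\ip{ut_l^2}=o(b_{kl}^2),\\
\ip{ut_lt_j}=O(n^{-1/2}),\qquad|\ip{ut_k,\N v}|+|\ip{ut_l,\N v}|+|\ip{u\N v,\N v'}|=o(1),
\end{gathered}
\end{equation}
uniformly in $v,v'$. Since $\ip{\delta,y+y'}=0$, both $\ip{\delta,t_k}$ and the coefficient of $t_k$ in $\delta$ are $o(\|\delta\|_2)$. Hence \eqref{eq:equiv} and \eqref{eq:pairs} give $\ip{u\delta,f}=o(\|\delta\|_{(k)}\|f\|_{(k)})$. By H\"older's inequality and nearness, the same bound holds for $\ip{H(y')-H(y)-u\delta,f}$, and therefore for $\ip{H(y')-H(y),f}$.

Next, $H(t_k)$ is a bounded linear combination of $ut_k$ and $t_k$. So $\ip{H(t_k),\delta}$ is $o(\|\delta\|_{(k)})$, and by H\"older's inequality so is $\ip{H(y),\delta}$. Thus $\ip{H(y'),y'}-\ip{H(y),y}=o(\|\delta\|_{(k)})$, which proves the claims on $C_i$ and $\lambda$. The expansion now follows from \eqref{eq:rep} and $\ip{H(y),f}=O(\|f\|_{(k)})$. For the last claim take $y'=t_k$.
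\end{proof}

\begin{lemma}\label{lem:plug}
If $y\in\cL$ is a unit vector with $\|y-t_k\|_{(k)}=O(h_k)$, then $\|\Psi(y)-\Psi_k\|_2=o(\sqrt n\,\epsilon_k)$.
\end{lemma}

\begin{proof}
Write $\Psi(y)=C(y)y^{r-1}/b_k^r+\Phi(y)$ with $C=C_{r-1}$. By \eqref{eq:rep}, $\|\Phi(t_k)\|_2=O(1)$ and $\|\Phi(y)-\Phi(t_k)\|_2\to0$. In particular
\begin{equation}\label{eq:lead}
|C(t_k)|\,\|t_k^{r-1}\|_2/b_k^r=\tilde A_k^{1/2}+O(1).
\end{equation}
By Lemma \ref{lem:lin}, \eqref{eq:size} and \eqref{eq:scales}, replacing $C(y)$ by $C(t_k)$ costs $o(h_kn^{1/2-1/r})=o(\sqrt n\,\epsilon_k)$. For $\delta:=y-t_k$ we likewise have $\|\delta^{r-1}\|_2/b_k^r=O(n^{1/2-1/r}h_k^{r-1})=o(\sqrt n\,\epsilon_k)$. For every $x>0$ there is a constant $c_x$ with $|y^{r-1}-t_k^{r-1}|\le x|t_k|^{r-1}+c_x|\delta|^{r-1}$. Combine this with \eqref{eq:lead} and let $x\to0$.
\end{proof}

The third lemma bounds the error of each row in terms of its own signal only.

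\begin{lemma}\label{lem:loo}
Let $\delta_k:=\hat y_k-t_k$. Then
\begin{enumerate}
\item[(a)] $b_k\|\delta_k\|_{(k)}=O(n^{-1/4}+b_ke_k)$, and in particular $\|\delta_k\|_{(k)}=O(h_k)$;
\item[(b)] $\ip{\delta_k,\hat y_l}$ is both $o(h_k)$ and $O(h_k/b_{kl})$ for all $l\le d$;
\item[(c)] $m_{kl}=o(h_kb_{kl})$ for $l\ne k$.
\end{enumerate}
\end{lemma}

\begin{proof}
We fix $j$ and prove the claims for $k=j$.

\textit{Step 1: leaving out a signal.} Let $\cL'$ be spanned by the noise and the $t_k$, $k\ne j$, and let $\Pi'$ be the projection on it. Let $y'_k$, $k\ne j$, be the estimate computed in $\cL'$, and put $y_j':=t_j$. For deflation we work on the event that a given admissible order occurs, and use in $\cL'$ the solution with that prescribed order. By Lemma \ref{lem:cons} each $y'_k$ is near $t_k$. Those with $k\ne j$ are independent of $t_j$, so $\ip{y'_k,y'_l}=O(n^{-1/2})$ for all $k\ne l$.

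Define $\theta'_{kl}$ and $m'_{kl}$ as before from this system, except that $m'_{kl}:=0$ if $j\in\{k,l\}$. By \eqref{eq:ee} in $\cL'$,
\begin{equation}\label{eq:ee2}
\Pi\Psi(y'_k)=\sum_{l\ne k}m'_{kl}y'_l+\eta_k,\qquad\theta'_{kl}m'_{kl}=\theta'_{lk}m'_{lk},
\end{equation}
where $\eta_j=\Pi\Psi_j$ and $\eta_k=(\Pi-\Pi')\Psi(y'_k)$ for $k\ne j$. In the latter case \eqref{eq:perm} gives
\[
\|\eta_k\|_2=\frac{|\ip{t_j,(I-\Pi')\Psi(y'_k)}|}{\|(I-\Pi')t_j\|_2}=O(n^{-1/2})\|\Psi(y'_k)\|_2 .
\]
With $\omega:=n^{-1/4}+b_je_j$, \eqref{eq:size} then yields
\begin{equation}\label{eq:eta}
\|\eta_k\|_2=O(\omega/b_k)\ \text{ for all }k,\qquad\|\eta_k\|_2=o(n^{-1/4})\ \text{ for }k\ne j .
\end{equation}
Both $\theta_{kl}$ and $\theta'_{kl}$ are $O(b_{kl}^{-2})$. For the symmetric estimate this holds because $\lambda\asymp b_k^8$ near $t_k$, and for deflation because the order is admissible. Lemma \ref{lem:lin} gives $m'_{kl}=o(b_{kl})$, which the second equation in \eqref{eq:ee2} improves to
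\begin{equation}\label{eq:m}
m'_{kl}=\theta'_{lk}(m'_{kl}+m'_{lk})=o\left((b_{kl}+b_{lk})/b_{lk}^2\right)=o(b_l/b_k).
\end{equation}

\textit{Step 2: comparing the two systems.} Put
\[
\delta'_k:=y'_k-\hat y_k,\qquad a_{kl}:=\ip{\delta'_k,\hat y_l},\qquad\Delta:=\max_kb_k\|\delta'_k\|_{(k)},
\]
and let $\nu_k$ be the projection of $\delta'_k$ on $\cL_d$. By \eqref{eq:m}, $\sum_l|m'_{kl}|\,\|\delta'_l\|_2=o(\Delta/b_k)$. Subtracting \eqref{eq:ee} from \eqref{eq:ee2} and applying Lemma \ref{lem:lin} gives, for $f\in\cL$,
\begin{equation}\label{eq:diff}
\ip{\delta'_k+\eta_k,f}+\sum_{l\ne k}(m'_{kl}-m_{kl})\ip{\hat y_l,f}=o(\Delta/b_k)\|f\|_{(k)} .
\end{equation}
By Lemma \ref{lem:cons}, $\|\nu_k\|_{(k)}=O(\|\nu_k\|_2)$. The choice $f=\nu_k$ thus gives
\begin{equation}\label{eq:nu}
b_k\|\nu_k\|_{(k)}=O(\omega)+o(\Delta).
\end{equation}

For $l\ne k$ take $f=\hat y_l$ in \eqref{eq:diff}, multiply by $\theta_{kl}$ and subtract the same equation with $k$ and $l$ exchanged. Since $\theta_{kl}b_{kl}/b_k=O(1/(b_k+b_l))$, the right side is $o(\Delta)/(b_k+b_l)$. The terms in $m$ cancel by \eqref{eq:ee}, and those in $m'$ total $(\theta_{kl}-\theta'_{kl})(m'_{kl}+m'_{lk})$. This vanishes for deflation. For the symmetric estimate with, say, $b_k\ge b_l$, Lemma \ref{lem:lin} bounds it by $O(\theta_{lk}\Delta/b_l)\,o(b_{lk})=o(\Delta)/(b_k+b_l)$. Thus
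\[
\theta_{kl}(a_{kl}+\ip{\eta_k,\hat y_l})-\theta_{lk}(a_{lk}+\ip{\eta_l,\hat y_k})=\frac{o(\Delta)}{b_k+b_l}.
\]
Expanding $\ip{y'_k,y'_l}$ gives $2a_{kk}=-\|\delta'_k\|_2^2=o(\Delta/b_k)$ and
\[
a_{kl}+a_{lk}=O(n^{-1/2})-\ip{\delta'_k,\delta'_l}=O(n^{-1/2})+\frac{o(\Delta)}{b_k+b_l}.
\]
Solving the last two displays for $a_{kl}$, we get
\begin{equation}\label{eq:a}
|a_{kl}|\le\theta_{kl}|\ip{\eta_k,\hat y_l}|+\theta_{lk}|\ip{\eta_l,\hat y_k}|+O(n^{-1/2})+\frac{o(\Delta)}{b_k+b_l}.
\end{equation}

\textit{Step 3: conclusion.} By \eqref{eq:eta}, \eqref{eq:a} and $b_k\le n^{1/4}$, we have $(b_k+b_l)|a_{kl}|=O(\omega)+o(\Delta)$ for all $k,l$. As $\delta'_k=\sum_la_{kl}\hat y_l+\nu_k$, this and \eqref{eq:nu} give $\Delta=O(\omega)+o(\Delta)$, that is, $\Delta=O(\omega)$. Since $\delta'_j=-\delta_j$ and $\omega\le b_jh_j$, this proves (a) and the second bound in (b).

For $l\ne j$ we have
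\[
\ip{\eta_j,\hat y_l}=\ip{\Psi_j,t_l}+\ip{\Pi\Psi_j,\delta_l}=O(\epsilon_j)+o(e_j)=o(h_j).
\]
With \eqref{eq:eta} and \eqref{eq:a} this gives $a_{jl}=o(h_j)$. Also $a_{jj}=O(h_j^2)$, which completes (b). Finally, Lemma \ref{lem:lin} gives $m_{jl}=\ip{\eta_j,\hat y_l}-\ip{\delta_j,\hat y_l}+o(h_jb_{jl})$, and (c) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}]
The claims on $\epsilon_k$ and $\hat A_k$ follow from \eqref{eq:size} and Lemmas \ref{lem:plug} and \ref{lem:loo}. Let $v_k:=(\hat w_{kl})_{l>d}$ and $\xi_k:=\N^T\Psi_k/n$.

\textit{Step 1: the noise part.} By Lemma \ref{lem:loo}(a), \eqref{eq:lin} and \eqref{eq:scales}, $b_l|\N^T\hat y_l/n|=O(n^{-1/4}+\sqrt p\,n^{-1/r})$. As $b_{kl}\le2b_l$, \eqref{eq:ee} and Lemma \ref{lem:loo}(c) give
\[
|\N^T\Psi(\hat y_k)/n|=o(h_k)(n^{-1/4}+\sqrt p\,n^{-1/r})=o(e_k).
\]
Let $\bar y_k$ be $\sum_{l\le d}\tilde w_{kl}t_l$ scaled to unit length. Then $\hat y_k-\bar y_k=\N v_k+O(|v_k|)\bar y_k$ and $|v_k|=O(h_k)$. Lemma \ref{lem:lin}, with $f=\N v$ and $|v|=1$, gives in Euclidean norm
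\[
\N^T\Psi(\hat y_k)/n=\N^T\Psi(\bar y_k)/n-v_k+o(|v_k|).
\]
The vector $\Psi(\bar y_k)-\Psi_k$ is a polynomial of degree at most three in $t_1,\ldots,t_d$, and its norm is $o(\sqrt n\,\epsilon_k)$ by Lemma \ref{lem:plug}. The uniform version of \eqref{eq:lin} thus gives $\N^T\Psi(\bar y_k)/n=\xi_k+o(e_k)$. Since $|\xi_k|=O(e_k)$, we conclude that
\begin{equation}\label{eq:v}
|v_k-\xi_k|=o(e_k),
\end{equation}
which is the last claim of the theorem.

Replacing $\N$ by $\N\mathbf O$, with $\mathbf O$ orthogonal, preserves the law of $\N$, the space $\cL$ and hence $\hat y_k$. It multiplies $v_k-\xi_k$ by $\mathbf O^T$. So this vector is spherically distributed, and each coordinate is $O(q^{-1/2})$ times its length. As $p/q\le d+1$ for $q\ge1$, \eqref{eq:noise} follows.

\textit{Step 2: orthonormality.} By Lemma \ref{lem:loo}, $\ip{\delta_k,t_l}=o(h_k)$ for all $l\le d$. So the coefficients of the $t_l$ in $\delta_k$ are $o(h_k)$, and by \eqref{eq:v}
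\[
\delta_k=\N\xi_k+\zeta_k,\qquad\|\zeta_k\|_2=o(h_k).
\]
Let $f$ depend only on the signals. Given these, $\ip{f,\N\xi_k}$ is a sum of $q$ independent products of centred normal variables. Its mean is $q\ip{f,\Psi_k}/n$ and its variance is at most $2q\epsilon_k^2\|f\|_2^2/n$. With \eqref{eq:lin} and \eqref{eq:v} this gives
\begin{equation}\label{eq:fv}
\ip{f,\N v_k}=q\ip{f,\Psi_k}/n+o(R_k)\|f\|_2 .
\end{equation}
The same mean and variance for $f=\Psi_l$, together with \eqref{eq:perm}, give
\[
\ip{\delta_k,\delta_l}=\xi_k^T\xi_l+o(h_kh_l)=1_{\{k=l\}}q\tilde A_k/n+o(h_kh_l).
\]
The choice $f=t_l$ in \eqref{eq:fv} gives
\begin{equation}\label{eq:dt}
\ip{\delta_k,t_l}=\tilde w_{kl}-1_{\{k=l\}}+o(R_k).
\end{equation}
Now expand $\ip{t_k+\delta_k,t_l+\delta_l}=1_{\{k=l\}}$. For $k=l$ we obtain \eqref{eq:diag}, and for $k\ne l$
\begin{equation}\label{eq:orth}
\tilde w_{kl}+\tilde w_{lk}+\ip{t_k,t_l}=o(R_k+R_l).
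\end{equation}

\textit{Step 3: a Taylor expansion.} Let $l\ne k$, and let $H$ and $u$ be as in \eqref{eq:u}. We claim that
\begin{equation}\label{eq:taylor}
\ip{H(\hat y_k)-H(t_k),t_l}=o(R_k+|\tilde w_{kl}|)\,b_{kl}^2 .
\end{equation}
The first-order term is $\ip{ut_l,\delta_k}$. By \eqref{eq:pairs}, the part of $\delta_k$ along $t_k$ contributes $o(h_k\rho_k^{1/2})=o(\epsilon_k)$, the part along $t_l$ contributes $o(|\tilde w_{kl}|b_{kl}^2)$, and the other signals contribute $o(n^{-1/2})$. By \eqref{eq:fv}, \eqref{eq:perm} and \eqref{eq:u}, the noise contributes
\[
q\ip{u\Psi_k,t_l}/n+o(R_k)=O(p\rho_k\epsilon_k)+o(R_k)=o(R_k).
\]

The second-order term is $\ip{f,\delta_k^2}/2$ with $f:=H''(t_k)t_l$. Here $\ip f\to0$, $\|f\|_2=O(1)$ and $\|f\|_r=O(b_l/b_k^3)$. Also $p\|f\|_\infty/n=o(b_{kl})$: for $r=4$ use $\|f\|_\infty\le n^{1/4}\|f\|_4$, and for $r=3$ use $p\rho_l\to0$. So \eqref{eq:quad} gives $\ip{f,(\N\xi_k)^2}=o(e_k^2b_{kl})$. The rest of this term is bounded by
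\[
\|f\|_r\,\|\zeta_k\|_{r/(r-2)}\,\|\delta_k+\N\xi_k\|_r=o(h_k^2b_{kl}),
\]
where for $r=3$ we used that $\|\cdot\|_3=O(\|\cdot\|_2)$ on $\cL$. The third-order term occurs only for $H_3$, and is at most $\|\delta_k\|_4^3b_l/b_k^4=O(h_k^3b_{kl})$. This proves \eqref{eq:taylor}.

\textit{Step 4: the signal part.} By Lemma \ref{lem:lin}, \eqref{eq:perm} and \eqref{eq:u},
\[
\{C_i(\hat y_k)-C_i(t_k)\}\ip{H_i(t_k),t_l}=o(h_k\rho_k^{1/2})=o(\epsilon_k).
\]
By \eqref{eq:ee}, Lemma \ref{lem:loo} and $b_{kj}\le b_{kl}b_{lj}$,
\[
\ip{\Psi(\hat y_k),\delta_l}=\sum_{j\ne k}m_{kj}\ip{\hat y_j,\delta_l}=o(h_kh_lb_{kl}).
\]
Insert these two bounds, \eqref{eq:rep}, \eqref{eq:dt} and \eqref{eq:taylor} in $m_{kl}=\ip{\Psi(\hat y_k),t_l+\delta_l}$ to obtain
\[
m_{kl}=\ip{\Psi_k,t_l}-\tilde w_{kl}+o(R_k+R_l+|\tilde w_{kl}|)\,b_{kl}^2 .
\]
Since $\theta_{kl}m_{kl}=\theta_{lk}m_{lk}$ and $\theta_{kl}b_{kl}^2=O(1)$,
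\[
\theta_{kl}(\ip{\Psi_k,t_l}-\tilde w_{kl})-\theta_{lk}(\ip{\Psi_l,t_k}-\tilde w_{lk})=o(R_k+R_l+|\tilde w_{kl}|+|\tilde w_{lk}|).
\]
Eliminate $\tilde w_{lk}$ by \eqref{eq:orth}. The inner products involved are $O(\epsilon_k+\epsilon_l)$ by \eqref{eq:perm}. This gives first $\tilde w_{kl}=O(R_k+R_l)$ and then \eqref{eq:signal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:clt}]
(i) Given the signals, the variables $(n/\tilde A_k)^{1/2}\ip{\Psi_k,N_l}$ are jointly normal with unit variances. They are independent for different $l$, and by \eqref{eq:perm} their correlations for different $k$ are $O_P(n^{-1/2})$. If $1/\tilde A_k=O_P(1)$, Theorem \ref{theo:main} shows that they differ from $(n/\hat A_k)^{1/2}\hat w_{kl}$ by $o_P(1)$.

By \eqref{eq:rep}, $\Psi_k$ is a polynomial in $t_k$ whose coefficients converge almost surely to those of a non-zero polynomial $\psi$ of degree at most three. Here $\psi=\psi_k$ for a light signal and $\psi(x)=-x$ for a heavy one. If $s_k$ has finite variance, the empirical law of $t_k$ converges to the law of $s_k$. Fatou's lemma then gives $\liminf\tilde A_k\ge E\psi(s_k)^2$, which is positive if there are four support points.

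(ii) For a regular signal $\tilde A_k\to A_k$ almost surely, so $R_k=O_P(n^{-1/2})$. Let $z_{il}$ be the $i$th observation of the $l$th latent component, $l\ne k$. The vector $\Psi_k$ is centred, and $n^{-1/2}\sum_is_{ik}^jz_{il}=O_P(1)$ for $0\le j\le r-1$. Hence $\sqrt n\ip{\Psi_k,t_l}$, or $\sqrt n\ip{\Psi_k,N_l}$ if $l>d$, equals $n^{-1/2}\sum_i\psi_k(s_{ik})z_{il}+o_P(1)$. Similarly $\sqrt n\ip{t_k,t_l}=n^{-1/2}\sum_is_{ik}s_{il}+o_P(1)$, and \eqref{eq:diag} gives
\[
\sqrt n(\hat w_{kk}-1)=-\frac1{2\sqrt n}\sum_i(s_{ik}^2-1)-\frac{c_1A_k}2+o_P(1).
\]
By Lemma \ref{lem:cons}, $\theta_{kl}$ converges to $\theta:=\lambda_k/(\lambda_k+\lambda_l)$ for the symmetric estimate and to $\theta:=1_{\{g_k>g_l\}}$ for deflation. The central limit theorem now gives joint normality. Since $E\psi_k(s_k)s_k=0$, the variables $\psi_k(s_k)s_l$, $\psi_l(s_l)s_k$ and $s_ks_l$ are uncorrelated. The variance arising from \eqref{eq:signal} is therefore $\theta^2A_k+(1-\theta)^2(A_l+1)$, as stated.

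(iii) By (i) it suffices to show that $\tilde A_k\to\infty$ almost surely. The assumptions keep $|C_{r-1}(t_k)|$ away from zero, so by \eqref{eq:lead} we need $\|t_k^{r-1}\|_2/b_k^r\to\infty$. For a light signal this is the strong law. For a heavy one, $b_k\to\infty$ and
\[
b_k^4\le x^4+\|t_k^3\|_2\,\|t_k1_{\{|t_k|>x\}}\|_2\qquad\text{for all }x>0.
\]
As the variance is finite, the upper limit of the last factor tends to zero when $x\to\infty$, and the claim follows.
\end{proof}

\subsection{Proofs of Section \ref{sec:d}}

\begin{proof}[Proof of Theorem \ref{theo:d}]
As $g_0=0$, the preceding results apply. For a Gaussian sample of fixed dimension, the standardized third and fourth cumulant tensors, multiplied by $\sqrt n$, have a centred joint normal limit by the delta method. The square root of $n$ times the maximal index is a fixed seminorm of these. By polar decomposition, its limit is a $\chi$ variable times an independent, almost surely positive factor, and so has a continuous law. In particular $Q_{n,m}=O(1/n)$. By Lemma \ref{lem:cons}, $\hat G_1,\ldots,\hat G_d$ stay away from zero, and $P(\hat d<d)\to0$.

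Let $d<p$ and let $G^\circ$ be the maximum of $G$ over unit vectors $\nu=\N v$. Its $1-\beta$ quantile is $Q_{n,p-d}$. By the continuity just shown, it remains to prove that $\hat G_{d+1}^{1/2}-(G^\circ)^{1/2}=o_P(n^{-1/2})$. We condition as before.

The matrix $(\ip{t_l,\hat y_k})$ tends to $\mathbf I_d$. So for each unit $\nu$ there is a unique $f=\sum_la_lt_l$ with $\nu+f\in\cL_d$, and every vector of $\cL_d$ is a multiple of such a sum. By \eqref{eq:v}, $\ip{\nu,\hat y_k}=O(\epsilon_k)$. By Lemma \ref{lem:loo}(a), $\ip{t_l,\hat y_k}=O(n^{-1/4}/b_k)$ for $l\ne k$. The equations $\ip{\nu+f,\hat y_k}=0$ thus give $a_k=O(\epsilon_k)+o(n^{-1/4}/b_k)$. Hence $|a|=o(n^{-1/4})$ and $\|f\|_r=O(n^{-1/4})$, uniformly in $\nu$.

As $p$ is fixed, \eqref{eq:perm} gives $\ip{\nu^j,t_l}=O(n^{-1/2})$ for $j\le3$ and $\|\nu t_l\|_2=O(1)$, uniformly in $\nu$. Expand $\ip{(\nu+f)^j}-\ip{\nu^j}$ for $2\le j\le r$. The terms of degree one or two in $f$ are $o(n^{-1/2})$, and the others are $O(n^{-3/4})$. After normalization, the cumulants of $\nu+f$ and $\nu$ that enter $G$ therefore differ by $o(n^{-1/2})$ uniformly, which proves the claim.
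\end{proof}

\end{document}
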